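\documentclass[12pt,onecolumn]{IEEEtran}

\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sat}{sat}

\begin{document}

\title{Safety-Critical Control of Uncertain Euler-Lagrange Systems Subject to Arbitrary Stationary Obstacles, Velocity Constraints and Bounded Feedback Forces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
This paper considers safety-critical control of fully actuated Euler-Lagrange (EL) systems with a speed limit and an arbitrary closed set of stationary obstacles. No separation condition or constraint qualification is imposed. The design uses only bounds on the inertia matrix and on the uncompensated forces, and it respects any bound on the feedback force that exceeds an explicit threshold. The main step is to merge all constraints along a braking maneuver into one barrier function whose gradient has a universal Lipschitz constant. The resulting controller is static and locally Lipschitz. It guarantees safety from every state below the speed limit whose clearance exceeds $|\dot q|^2/(2a^*)$, for an explicit constant $a^*$, and it modifies the primary command only in an arbitrarily thin layer of the invariant set. If the uncompensated forces are at most proportional to the speed, then a slightly smaller set is protected by a globally Lipschitz law whose Lipschitz constant depends on neither the dimension nor the obstacles. For nonempty compact obstacle sets and at least two degrees of freedom, we also prove that neither the threshold nor $a^*$ can be improved by a locally Lipschitz static feedback that keeps one closed set invariant for all plants under consideration.
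\end{abstract}

\section{Introduction}

A robot in a cluttered environment has to follow the commands of a planner or an operator while it avoids collisions and observes limits on speed and force. Control barrier functions express such requirements as inequalities on the input, and quadratic programming (QP) is the usual way of reconciling these inequalities with the command \cite{Ames}. When several of them are active, however, the program can become infeasible, and its solution need not be Lipschitz \cite{Hager,Mestres}.

For Euler-Lagrange (EL) systems, Liu, Wu, Liu and Jiang \cite{Liu} addressed this difficulty by a cascade design in which the feasible set of a kinematic QP is reshaped with a positive basis. Their main theorem guarantees the avoidance of finitely many balls together with a speed limit. It relies on a distance condition: two balls that are close to a common safe position must have centers less than the smallest radius apart. This already excludes two unit discs whose centers are at a distance between $1$ and $2$. In addition, the controller contains the exact Coriolis, friction and gravity terms, the command must have a bounded derivative, no force limit is prescribed, and the Lipschitz estimate grows with the size of the basis. Reshaping has since been extended to uncertain cascades with pairwise disjoint unsafe sets \cite{WuCascade}, and to convex quadratic constraints for which a feasible selection is available \cite{WuReshape}. See \cite{Agrawal} for another Lipschitz reformulation.

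Force limits have been treated by model-based designs for boxes \cite{Cortez}, and for compact unions of polytopes satisfying an interior-point condition \cite{Alyaseen}. Designs that need little model information are available for smooth barrier functions \cite{Molnar,WangXu} and for funnel constraints \cite{Lanza}. A different approach certifies a state by a rescue maneuver, either braking \cite{Fox,WangAmes} or a general backup controller \cite{Gurriet}. This produces infinitely many constraints, which can be sampled and merged by a soft minimum \cite{Rabiee}. Recent feasibility and regularity results for such constraints assume a constraint qualification and a strict inward condition on the boundary \cite{Alan,Cohen}, and robust versions tighten the constraints around the flow of a nominal or estimated model \cite{vanWijk,Das}. We are not aware of a result that combines arbitrary obstacle geometry, unknown inertia, persistent disturbances and bounded forces with a locally Lipschitz static controller.

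This paper gives such a result for fully actuated EL systems and stationary constraints. We assume known bounds on the inertia matrix and on the uncompensated forces, and a force limit above an explicit threshold. These data determine a guaranteed acceleration $a^*>0$. The contributions are the following.
\begin{itemize}
\item For every closed obstacle set, the whole set of states from which straight-line braking at the rate $a^*$ is safe is made forward invariant (Theorem \ref{thm.main} and Corollary \ref{cor.brake}). The distance condition, the exact model terms and the derivative bound of \cite{Liu} are all removed. With the model information used in \cite{Liu}, the threshold is zero, and the barrier inequalities of that paper are obtained, with a linear rate, for every arrangement of balls (Corollary \ref{cor.cbf}).
\item If the uncompensated forces are at most proportional to the speed, a slightly smaller set is protected by a globally Lipschitz law, with a constant independent of the dimension and of the obstacles. With persistent disturbances, a globally Lipschitz law is obtained for compact semialgebraic obstacles, with a constant that may depend on them (Theorem \ref{thm.lip}).
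\item As far as common invariant sets are concerned, the uncertain plants behave like one point mass with acceleration bound $a^*$, in the sense of Theorem \ref{thm.mass}. For nonempty compact obstacles and at least two degrees of freedom, the threshold and the braking distance are optimal among locally Lipschitz static feedbacks with a common closed invariant set (Theorem \ref{thm.sharp}).
\end{itemize}

Several ingredients are borrowed. Besides the braking maneuver, we use the quadratic sup-convolution of Lasry and Lions \cite{LasryLions}. Convolutions of this kind have been applied to control Lyapunov functions \cite{CLSS} and to subsolutions of Hamilton-Jacobi equations \cite{Bernard}. We also use unit-vector control with a boundary layer \cite{Corless}, and the blending of a primary and a safe input \cite{Singletary,Rabiee}. What makes them work together is that braking is linear and nonexpansive in suitable coordinates. The squared safety margin can therefore be smoothed without losing its positivity set or its monotonicity along the maneuver. The controller then pushes along the gradient of the smoothed margin instead of executing the maneuver, and for this it does not need the inertia matrix.

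Section \ref{sec.problem} formulates the problem. The controller and the main theorem are developed in Section \ref{sec.design}. Section \ref{sec.refined} bounds the gain and localizes the computation, Section \ref{sec.sharp} proves the optimality results, and Section \ref{sec.conclusion} concludes.

\subsubsection*{Notations}

We write $|\cdot|$ for the Euclidean norm and the induced matrix norm, $s_+=\max\{s,0\}$, and $[q,y]$ for the segment joining $q$ and $y$. The Euclidean distance between points or sets is $\dist$, with $\dist(\cdot,\emptyset)=\infty$. The map $\sat(\zeta)=\zeta/\max\{1,|\zeta|\}$ is the projection onto the unit ball and is $1$-Lipschitz. Solutions are understood in the sense of Carath\'eodory, and differential inequalities hold for almost all times.

\section{Problem Formulation}\label{sec.problem}

We study the fully actuated EL system
\begin{align}
M(q)\ddot q+C(q,\dot q)\dot q+N(q,\dot q)=u+w(t),\label{EL}
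\end{align}
with configuration $q\in\mathbb R^n$, inertia matrix $M$, Coriolis matrix $C$, friction and gravity term $N$, input $u$ and disturbance $w$. The input is written as $u=\hat N(q,\dot q)+\tau$. Here $\hat N$ is an optional compensation term, and the feedback force $\tau$ must satisfy
\begin{align}
|\tau|\le\bar u\label{ubar}
\end{align}
for a given $\bar u>0$. If $\hat N=0$, then \eqref{ubar} bounds the total input. With $v=\dot q$, the plant becomes
\begin{align}
\dot q=v,\qquad M(q)\dot v=\tau+\Delta,\qquad \Delta=\hat N-Cv-N+w.\label{plant}
\end{align}

The state constraints are described by an arbitrary open set
\begin{align}
X\subset\{(q,v)\in\mathbb R^{2n}:|v|<\bar v\},
\end{align}
where $\bar v>0$ is the speed limit. The main example is
\begin{align}
X_{\mathcal O}=\{(q,v):q\notin\mathcal O,\ |v|<\bar v\},
\end{align}
where $\mathcal O\subset\mathbb R^n$ is any closed obstacle set.

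\begin{assumption}\label{ass.plant}
The functions $M$, $C$, $N$ and $\hat N$ are locally Lipschitz, $M$ is symmetric, and $w$ is measurable. There are known constants $0<\mu_1\le\mu_2$ and $\bar d\ge0$ such that
\begin{align}
\mu_1I\le M(q)\le\mu_2I,\qquad|\Delta(t,q,v)|\le\bar d\label{bounds}
\end{align}
for all $t\ge0$ and $(q,v)\in X$.
\end{assumption}

Plants satisfying Assumption \ref{ass.plant} are called \emph{admissible}.

\begin{assumption}\label{ass.force}
The force limit satisfies
\begin{align}
\bar u>\frac{\mu_1+\mu_2}{2\sqrt{\mu_1\mu_2}}\,\bar d.
\end{align}
\end{assumption}

Define
\begin{align}
a^*=\min_{1/\mu_2\le r\le1/\mu_1}\{\bar u\,\psi(r)-\bar d\,r\},\qquad
\psi(r)=\frac{1+\mu_1\mu_2r^2}{\mu_1+\mu_2}.\label{astar}
\end{align}
The ratio $\psi(r)/r$ attains its minimum $2\sqrt{\mu_1\mu_2}/(\mu_1+\mu_2)$ at $r=1/\sqrt{\mu_1\mu_2}$. Hence Assumption \ref{ass.force} is equivalent to $a^*>0$. Differentiating the convex function in \eqref{astar} at $r=1/\mu_2$ also shows that
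\begin{align}
\bar u\ge\frac{\mu_1+\mu_2}{2\mu_1}\,\bar d\quad\Rightarrow\quad a^*=\frac{\bar u-\bar d}{\mu_2}.\label{simple}
\end{align}

A \emph{primary command} is any function $\tau_c(t,q,v)$ with $|\tau_c|\le\bar u$ that is measurable in $t$ and locally Lipschitz in $(q,v)$, uniformly in $t$. A measurable velocity command $v_c$ is accommodated by
\begin{align}
\tau_c=\bar u\sat\big(k_D(v_c(t)-v)/\bar u\big),\qquad k_D>0.\label{primary}
\end{align}
We look for a static law $\tau=\tau(q,v,\tau_c)$ satisfying \eqref{ubar} that keeps a large subset of $X$ forward invariant for all admissible plants and all primary commands, and that returns $\tau_c$ away from the boundary of this subset.

\begin{remark}\label{rem.known}
In \cite{Liu}, $w=0$ and the controller evaluates $C$ and $N$. With this information one can take $\hat N=Cv+N$. Then $\bar d=0$, Assumption \ref{ass.force} holds for every $\bar u>0$, and $a^*=\bar u/\mu_2$. The skew symmetry of $\dot M-2C$ is not used below.
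\end{remark}

\section{Controller Design}\label{sec.design}

Subsection \ref{sec.margin} condenses the constraints into one function with a Lipschitz gradient. Subsection \ref{sec.force} shows that an acceleration $a^*$ can be secured along any single direction without knowing the plant. The two are combined in Subsection \ref{sec.synthesis}.

\subsection{Regularized Braking Margin to Handle the State Constraints}\label{sec.margin}

Choose constants $c_1,c_2\ge0$, not both zero, such that
\begin{align}
a:=\frac{\bar v}{c_1+2c_2\bar v}\le a^*,\label{acond}
\end{align}
and set
\begin{align}
\sigma(v)=(c_1+c_2|v|)v,\qquad Z=(c_1+c_2\bar v)\bar v.
\end{align}
The map $\sigma$ is a continuously differentiable homeomorphism of $\mathbb R^n$, with symmetric Jacobian
\begin{align}
J(v)=(c_1+c_2|v|)I+c_2\frac{vv^T}{|v|},\qquad J(0)=c_1I.\label{J}
\end{align}
The derivative of $vv^T/|v|$ has norm at most $3$ for $v\neq0$, so $J$ is $4c_2$-Lipschitz. We work in the coordinates
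\begin{align}
x=(y,z)=\chi(q,v):=(q+\sigma(v),\sigma(v)).
\end{align}
Along the braking maneuver $\dot v=-v/(c_1+2c_2|v|)$ we have $\dot z=-v$ and $\dot y=0$. Thus $y$ is the stopping point, and the maneuver runs through the points
\begin{align}
\Phi_sx=(y,sz),\qquad 0\le s\le1.
\end{align}
The set $\mathcal U=\mathbb R^{2n}\setminus\chi(X)$ is closed and contains $\{|z|\ge Z\}$. Define the \emph{braking margin} and the \emph{braking set} by
\begin{align}
b(x)=\min_{0\le s\le1}\dist(\Phi_sx,\mathcal U),\qquad G=\{(q,v):b(\chi(q,v))>0\}.\label{b}
\end{align}
So $G$ consists of the states whose braking maneuver, including its end point, lies in $X$. In what follows, functions of $x$ are also regarded as functions of $(q,v)$ through $\chi$.

The margin $b$ is in general not differentiable where several constraints compete. We replace its square by
\begin{align}
D(x)=\max_{x'\in\mathbb R^{2n}}\big\{b(x')^2-2|x'-x|^2\big\}.\label{D}
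\end{align}
The next lemma is a special case of the Lasry-Lions construction \cite{LasryLions}. We include the proof to fix the constants.

\begin{lemma}\label{lem.LL}
Let $b:\mathbb R^{2n}\to[0,\infty)$ be any $1$-Lipschitz function such that $f(x)=|x|^2-b(x)^2$ is convex. Then \eqref{D} has a unique maximizer $\pi(x)$, the function $D$ is continuously differentiable, and $\nabla D(x)=4(\pi(x)-x)$ is $4$-Lipschitz. Moreover,
\begin{align}
b^2\le D\le2b^2,\qquad|\pi(x)-x|^2\le D(x)/2\le b(x)^2.\label{LL}
\end{align}
\end{lemma}

\begin{IEEEproof}
We use the following facts from convex analysis \cite{Bauschke}. For a finite convex function $f$, the minimum $E(p)=\min_{x'}\{f(x')+|x'-p|^2\}$ is attained at a unique point $P(p)$, the function $E$ is differentiable with $\nabla E(p)=2(p-P(p))$, and $2P-\mathrm{id}$ is $1$-Lipschitz. Since
\begin{align}
b(x')^2-2|x'-x|^2=2|x|^2-f(x')-|x'-2x|^2,\label{convexform}
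\end{align}
we have $\pi(x)=P(2x)$ and $D(x)=2|x|^2-E(2x)$. Therefore
\begin{align*}
\nabla D(x)=4(\pi(x)-x)=2(2P-\mathrm{id})(2x),
\end{align*}
which is $4$-Lipschitz.

Taking $x'=x$ gives $D\ge b^2$. With $r=|x'-x|$, the objective in \eqref{D} is at most $(b(x)+r)^2-2r^2\le2b(x)^2$. Finally, the Lipschitz bound on $\nabla D$ yields
\begin{align*}
0\le D\big(x-\nabla D(x)/4\big)\le D(x)-|\nabla D(x)|^2/8=D(x)-2|\pi(x)-x|^2,
\end{align*}
which completes \eqref{LL}.
\end{IEEEproof}

By \eqref{LL}, the regularization does not change the set where the margin is positive. Proposition \ref{prop.margin} shows that it also preserves monotonicity along the maneuver.

\begin{proposition}\label{prop.margin}
The margin \eqref{b} has the following properties.
\begin{enumerate}
\item[(a)] It satisfies the hypotheses of Lemma \ref{lem.LL}, and $b(y,z)\le(Z-|z|)_+$.
\item[(b)] For all $(y,z)$ and $s\in[0,1]$,
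\begin{align}
D(y,sz)\ge D(y,z),\qquad z^T\nabla_zD(y,z)\le0,\qquad\nabla_zD(y,0)=0.\label{mono}
\end{align}
\item[(c)] If $X=X_{\mathcal O}$, then
\begin{align}
b(y,z)=\min\Big\{\tfrac{1}{\sqrt2}\dist([y-z,y],\mathcal O),\ (Z-|z|)_+\Big\}.\label{bO}
\end{align}
\end{enumerate}
\end{proposition}

\begin{IEEEproof}
{\bfseries (a) Regularity.} The function $b$ is the infimum of $|\Phi_sx-o|$ over $s\in[0,1]$ and $o\in\mathcal U$. Since $|\Phi_s|\le1$, each of these functions is $1$-Lipschitz, and each function $|x|^2-|\Phi_sx-o|^2$ is convex. The first property passes to the infimum and the second to the supremum. The upper bound follows from $\{|z|\ge Z\}\subset\mathcal U$.

{\bfseries (b) Monotonicity.} From $\Phi_{s'}\Phi_s=\Phi_{s's}$ we get $b(\Phi_sx')\ge b(x')$ for all $x'$. Hence, with $\pi=\pi(x)$,
\begin{align*}
D(\Phi_sx)\ge b(\Phi_s\pi)^2-2|\Phi_s(\pi-x)|^2\ge b(\pi)^2-2|\pi-x|^2=D(x).
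\end{align*}
The second relation in \eqref{mono} follows by differentiating at $s=1$. The third holds because $z=0$ maximizes $D(y,\cdot)$.

{\bfseries (c) Explicit Form.} In this case $\mathcal U$ is the union of $\{y-z\in\mathcal O\}$ and $\{|z|\ge Z\}$. The distances from $(y,sz)$ to these two sets are $\dist(y-sz,\mathcal O)/\sqrt2$ and $(Z-s|z|)_+$. Minimizing over $s$ gives \eqref{bO}.
\end{IEEEproof}

\subsection{Force Law for Unknown Dynamics}\label{sec.force}

Without $M$, the controller cannot assign the acceleration vector. It can, however, bound one chosen component of it from below. The matrix inequality used for this purpose is the one behind the classical Kantorovich inequality.

\begin{proposition}\label{prop.force}
Let Assumption \ref{ass.force} hold, and let a symmetric matrix $M$ and a vector $\Delta$ satisfy \eqref{bounds}. Then, for all $\zeta\in\mathbb R^n$ and $\delta>0$,
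\begin{align}
\zeta^TM^{-1}\big(\bar u\sat(\zeta/\delta)+\Delta\big)\ge a^*|\zeta|-\ell\delta,\qquad\ell:=a^*+\bar d/\mu_1.\label{force}
\end{align}
If $|\zeta|\ge\delta$, the term $\ell\delta$ can be omitted.
\end{proposition}

\begin{IEEEproof}
Let $e$ be a unit vector and $r=|M^{-1}e|\in[1/\mu_2,1/\mu_1]$. The matrices $M^{-1}-I/\mu_2$ and $I/\mu_1-M^{-1}$ commute and are positive semidefinite, so their product is positive semidefinite. Evaluating its quadratic form at $e$ gives
\begin{align}
e^TM^{-1}e\ge\psi(r).\label{kant}
\end{align}
Equality holds if all eigenvalues of $M$ belong to $\{\mu_1,\mu_2\}$, because the product then vanishes.

If $|\zeta|\ge\delta$, take $e=\zeta/|\zeta|$. The left-hand side of \eqref{force} is then at least $|\zeta|(\bar u\psi(r)-\bar dr)\ge a^*|\zeta|$. If $|\zeta|<\delta$, it is at least $-\delta\bar d/\mu_1\ge a^*|\zeta|-\ell\delta$.
\end{IEEEproof}

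\subsection{Synthesis of the Safety Controller}\label{sec.synthesis}

Choose a layer width $\rho>0$ and a constant $\varepsilon$ with $0\le\varepsilon\le\min\{1,\rho/Z\}$. The choice $\varepsilon=0$ gives the largest invariant set, and $\varepsilon>0$ is needed in Section \ref{sec.refined}. Define
\begin{align}
B=D-\varepsilon^2|z|^2,\qquad\xi=\nabla_yB+\nabla_zB,\qquad\zeta=J(v)\xi.\label{B}
\end{align}
Thus $\zeta$ is the gradient of $B$ with respect to $v$ at fixed $q$. On the open set $S=\{(q,v):B>0\}$, we apply
\begin{align}
\tau=\beta\tau_c+(1-\beta)\,\bar u\sat(\zeta/\delta),\qquad\beta=\min\{1,(B/\rho^2-1)_+\},\label{law}
\end{align}
with
\begin{align}
\delta=\frac{\gamma D^2}{2\ell Z^2},\qquad\gamma=\frac{\bar v}{Z}.\label{delta}
\end{align}

\begin{theorem}\label{thm.main}
Let $X$ be any open subset of $\{|v|<\bar v\}$. Under Assumptions \ref{ass.plant} and \ref{ass.force} and condition \eqref{acond}, the controller \eqref{law}--\eqref{delta} has the following properties.
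\begin{enumerate}
\item[(a)] $\{b>\varepsilon|z|\}\subset S\subset G\subset X$. In particular, $S=G$ if $\varepsilon=0$.
\item[(b)] The force $\tau$ satisfies \eqref{ubar} and is a locally Lipschitz function of $(q,v)\in S$ and $\tau_c$. Moreover, $\tau=\tau_c$ wherever $b\ge2\rho$.
\item[(c)] For every primary command and every initial state in $S$, the closed-loop solution is unique, exists for all $t\ge0$, and satisfies
\begin{align}
B(t)\ge\min\{B(0),\rho^2\}\,e^{-\gamma t}.\label{decay}
\end{align}
Hence $(q(t),\dot q(t))\in S\subset X$ for all $t\ge0$.
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
{\bfseries (a) Size of the Invariant Set.} The first two inclusions follow from $b^2\le D\le2b^2$, and the third from the choice $s=1$ in \eqref{b}.

{\bfseries (b) Properties of the Control Law.} The force is a convex combination of two vectors of norm at most $\bar u$. By Lemma \ref{lem.LL} and \eqref{J}, the functions $\beta$, $\zeta$ and $\delta$ are locally Lipschitz, and $\delta>0$ on $S$. If $b\ge2\rho$, then $|z|<Z$ and $B\ge4\rho^2-\varepsilon^2Z^2\ge3\rho^2$, so $\beta=1$.

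{\bfseries (c) Satisfaction of the Constraints.} By (b), there is a unique maximal solution in $S$. Along it, $\dot y=v+J\dot v$ and $\dot z=J\dot v$, so
\begin{align*}
\dot B=-v^T\nabla_zB+\xi^Tv+\zeta^T\dot v.
\end{align*}
The vectors $v$ and $z$ have the same direction or both vanish. Thus $v^T\nabla_zD\le0$ by \eqref{mono}, and
\begin{align}
\dot B\ge2\varepsilon^2|z||v|+\xi^Tv+\zeta^T\dot v.\label{Bdot}
\end{align}
From \eqref{J} we have $\zeta^Tv=(c_1+2c_2|v|)\,\xi^Tv$. For $0<|v|\le\bar v$, this implies
\begin{align}
|\xi^Tv|\le\frac{|v|}{c_1+2c_2|v|}\,|\zeta|\le a|\zeta|,\label{drift}
\end{align}
and the outer inequality is trivial for $v=0$.

Suppose that $0<B\le\rho^2$. Then $\beta=0$, so Proposition \ref{prop.force} applies to $\zeta^T\dot v$. Using \eqref{Bdot}, \eqref{drift} and $|v|\ge\gamma|z|$, we obtain
\begin{align}
\dot B\ge2\gamma\varepsilon^2|z|^2+(a^*-a)|\zeta|-\frac{\gamma D^2}{2Z^2}.\label{key}
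\end{align}
Since $\varepsilon^2|z|^2=D-B$, $a\le a^*$ and $B\le D\le2b^2\le2Z^2$, it follows that
\begin{align}
\dot B\ge\gamma(D-2B)\ge-\gamma B.\label{key2}
\end{align}
Consequently, the locally absolutely continuous function $e^{\gamma t}\min\{B(t),\rho^2\}$ is nondecreasing, which gives \eqref{decay} on the interval of existence. On a bounded time interval, $q$ is bounded because $|v|<\bar v$, and $B$ is bounded away from zero. The solution therefore stays in a compact subset of $S$, so the interval of existence is $[0,\infty)$.
\end{IEEEproof}

Two choices of $X$ and $\sigma$ deserve separate statements. The first uses the full braking capability.

\begin{corollary}\label{cor.brake}
Let Assumptions \ref{ass.plant} and \ref{ass.force} hold with $X=X_{\mathcal O}$, where $\mathcal O$ is any closed set. Take $c_1=\varepsilon=0$ and $c_2=1/(2a^*)$. Then the controller keeps
\begin{align}
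G=\Big\{(q,v):|v|<\bar v,\ \ \Big[q,\,q+\frac{|v|v}{2a^*}\Big]\cap\mathcal O=\emptyset\Big\}\label{G}
\end{align}
forward invariant. This set contains every state with $|v|<\bar v$ and $\dist(q,\mathcal O)>|v|^2/(2a^*)$. The command is unchanged whenever the segment in \eqref{G} has clearance at least $2\sqrt2\rho$ and $|v|^2\le\bar v^2-4a^*\rho$.
\end{corollary}

\begin{IEEEproof}
Condition \eqref{acond} holds with equality. Apply Theorem \ref{thm.main} and \eqref{bO}.
\end{IEEEproof}

The second choice enforces the usual barrier inequalities. For any finite family of balls with centers $q_{oi}$ and radii $d_{si}>0$, let $h_i(q)=|q-q_{oi}|-d_{si}$, $i=1,\ldots,m$. For $\alpha>0$, define the open set
\begin{align}
X_\alpha=\{(q,v):|v|<\bar v,\ q\ne q_{oi}\text{ and }\nabla h_i(q)^Tv+\alpha h_i(q)>0\text{ for all }i\}.
\end{align}

\begin{corollary}\label{cor.cbf}
Let Assumptions \ref{ass.plant} and \ref{ass.force} hold with $X=X_\alpha$, and let $\alpha\bar v\le a^*$. Take $c_1=1/\alpha$ and $c_2=\varepsilon=0$. Then the controller keeps all of $X_\alpha$ forward invariant. Every solution starting in $X_\alpha$ satisfies $|\dot q(t)|<\bar v$ and $h_i(q(t))\ge h_i(q(0))e^{-\alpha t}$ for all $i$ and $t\ge0$.
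\end{corollary}

\begin{IEEEproof}
Here $a=\alpha\bar v$ and $y=q+v/\alpha$. The $i$-th constraint of $X_\alpha$ is equivalent to
\begin{align*}
(q-q_{oi})^T(y-q_{oi})>d_{si}|q-q_{oi}|.
\end{align*}
For fixed $y$, this defines a convex set of points $q$. If the set is nonempty, then $|y-q_{oi}|>d_{si}$, so it contains $y$. Hence the constraint holds along $[q,y]$ whenever it holds at $q$, and $G=X_\alpha$. Theorem \ref{thm.main} now gives invariance, and the estimate follows by integrating $\dot h_i>-\alpha h_i$.
\end{IEEEproof}

\begin{remark}
At the initial states certified in \cite[Theorem 1]{Liu}, $h_i\ge0$ and $|v-v^*|<d_r$. The reference velocity satisfies $|v^*|\le\bar v-d_r$ and $\nabla h_i^Tv^*\ge d_r-\alpha_p(h_i)$, where $\alpha_p$ is Lipschitz and $\alpha_p(0)=0$. These states thus belong to $X_\alpha$ when $\alpha$ is a Lipschitz constant of $\alpha_p$. In the setting of Remark \ref{rem.known}, Corollary \ref{cor.cbf} covers all of them with $\bar u=\mu_2\alpha\bar v$. It does not require the initial velocity to be close to a reference. It also covers the states of $X_\alpha$ with $h_i<0$, from which the violation decays exponentially.
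\end{remark}

\begin{remark}
The command \eqref{primary} provides velocity tracking while the safety term is inactive. If $v_c$ is Lipschitz, then Proposition \ref{prop.force} with $\zeta=v_c-v$ shows that $\frac{d}{dt}|v-v_c|\le|\dot v_c|-a^*$ whenever $\tau=\tau_c$ and $|v-v_c|\ge\bar u/k_D$. Safety does not depend on any regularity of $v_c$ beyond measurability.
\end{remark}

\section{Refined Control Laws with Bounded Gain and Local Computation}\label{sec.refined}

The gain $\bar u/\delta$ in \eqref{law}--\eqref{delta} is unbounded as $D\to0$. Proposition \ref{prop.cusp} below shows that an unbounded gain cannot be avoided in general. This section identifies two situations in which a bounded gain suffices. We call a law \emph{$L$-Lipschitz} if
\begin{align}
|\tau(q,v,\tau_c)-\tau(q',v',\tau_c')|\le L|(q,v)-(q',v')|+|\tau_c-\tau_c'|\label{Lip}
\end{align}
for all $q,q'\in\mathbb R^n$, $|v|,|v'|\le\bar v$ and $|\tau_c|,|\tau_c'|\le\bar u$.

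\begin{theorem}\label{thm.lip}
Let the hypotheses of Theorem \ref{thm.main} hold with $c_1>0$ and $\varepsilon>0$.
\begin{enumerate}
\item[(a)] Suppose that $|\Delta|\le d_1|v|$ on $X$ for a known constant $d_1$. Replace \eqref{delta} by the constant
\begin{align}
\delta=\frac{8\bar uc_1\varepsilon^2}{\mu_2\ell_1^2},\qquad\ell_1=\frac{d_1}{\mu_1}+\frac1{c_1}.\label{delta1}
\end{align}
Then the conclusions of Theorem \ref{thm.main} hold, and $B(t)\ge\min\{B(0),\rho^2\}$. With $\bar J=c_1+2c_2\bar v$, the law is $L$-Lipschitz for
\begin{align}
L=\frac{\bar u}{\delta}\big(9\bar J(1+2\bar J)+24c_2Z\big)+\frac{8\bar uZ(1+2\bar J)}{\rho^2},\label{L}
\end{align}
which involves neither $n$ nor $X$.
\item[(b)] Suppose instead that $a<a^*$ and $X=X_{\mathcal O}$, where $\mathcal O$ is nonempty, compact and semialgebraic, for example a finite union of closed balls. Then there is an $\eta_0\in(0,\rho^2]$ with the following property. For each $\eta\in(0,\eta_0]$, the law obtained by replacing $D$ in \eqref{delta} with $\max\{D,\eta\}$ is $L$-Lipschitz for some $L$, and it keeps the closed set $\{B\ge\eta\}$ forward invariant for all admissible plants and primary commands. This set contains $\{b\ge2\rho\}$, where $\tau=\tau_c$.
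\end{enumerate}
\end{theorem}

\begin{IEEEproof}
We first collect some bounds. On $\{|v|\le\bar v\}$, we have $c_1I\le J\le\bar JI$, and $\chi$ is $(1+2\bar J)$-Lipschitz. On the convex set $\{|z|\le Z\}$, Lemma \ref{lem.LL} and Proposition \ref{prop.margin} show that $\nabla B$ is $6$-Lipschitz and that $|\nabla B|\le4b+2|z|\le4Z$. Hence $\xi$ is $9$-Lipschitz in $x$, and $|\xi|\le6Z$. As functions of $(q,v)$, the bounded functions $\zeta$ and $\beta$ therefore have the Lipschitz constants
\begin{align}
L_\zeta=9\bar J(1+2\bar J)+24c_2Z,\qquad L_\beta=4Z(1+2\bar J)/\rho^2.\label{Lzeta}
\end{align}

{\bfseries (a) Uncompensated Forces Proportional to the Speed.} For constant $\delta$, \eqref{Lip} holds with $L=\bar uL_\zeta/\delta+2\bar uL_\beta$, which is \eqref{L}. Let $0<B\le\rho^2$. If $|\zeta|\ge\delta$, then \eqref{Bdot}, \eqref{drift} and Proposition \ref{prop.force} give $\dot B\ge(a^*-a)|\zeta|\ge0$. If $|\zeta|<\delta$, then $\tau=\bar u\zeta/\delta$. Using $|z|\ge c_1|v|$ and $|\xi^Tv|\le|v||\zeta|/c_1$ in \eqref{Bdot}, we find
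\begin{align*}
\dot B\ge2c_1\varepsilon^2|v|^2-\ell_1|v||\zeta|+\frac{\bar u}{\mu_2\delta}|\zeta|^2
=2c_1\varepsilon^2\Big(|v|-\frac{\ell_1|\zeta|}{4c_1\varepsilon^2}\Big)^2\ge0.
\end{align*}
Thus $\min\{B(t),\rho^2\}$ is nondecreasing. The rest of the proof of Theorem \ref{thm.main} is unchanged.

{\bfseries (b) Persistent Uncompensated Forces.} We use the \L ojasiewicz gradient inequality \cite{Kurdyka}: if $g$ is continuously differentiable and semialgebraic on $\mathbb R^n$ and $U$ is bounded, then there are $k_0,\eta_1>0$ and $\theta\in[0,1)$ such that $|\nabla g|\ge k_0g^\theta$ at all points of $U$ where $0<g<\eta_1$.

By \eqref{bO} and the Tarski-Seidenberg theorem, $D_0(y)=D(y,0)$ is semialgebraic. The set $U=\{D_0<Z^2\}$ is bounded, since $D_0(y)\ge\min\{\dist(y,\mathcal O)^2/2,Z^2\}$. Put
\begin{align*}
K=\max\Big\{\frac{9}{\varepsilon Z},\ \frac{2\gamma}{c_1(a^*-a)}\Big\}.
\end{align*}
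Because $\theta<1$, we can choose $\eta_0\in(0,\rho^2]$ such that
\begin{align}
0<D_0(y)\le2\eta_0(1+\varepsilon^{-2})\quad\Rightarrow\quad|\nabla D_0(y)|\ge KD_0(y).\label{loj}
\end{align}

We claim that the original law \eqref{law}--\eqref{delta} yields $\dot B\ge0$ whenever $0<B\le\eta_0$. If $D\ge2B$, this follows from \eqref{key2}. Otherwise, $D<2\eta_0$ and $\varepsilon^2|z|^2=D-B<\eta_0$. By \eqref{mono} and the Lipschitz bound on $\nabla D$,
\begin{align*}
0<D\le D_0(y)\le D+2|z|^2\le2\eta_0(1+\varepsilon^{-2}).
\end{align*}
Also, $\xi(y,0)=\nabla D_0(y)$ by \eqref{mono}. Therefore \eqref{loj} gives
\begin{align*}
KD\le|\xi(y,0)|\le|\xi(y,z)|+9|z|\le|\zeta|/c_1+9|z|.
\end{align*}
One of the following two cases must occur.
\begin{itemize}
\item $|z|\ge KD/18$. Then $2\gamma\varepsilon^2|z|^2\ge\gamma D^2/(2Z^2)$.
\item $|\zeta|\ge c_1KD/2$. Then $(a^*-a)|\zeta|\ge\gamma D\ge\gamma D^2/(2Z^2)$.
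\end{itemize}
In both cases the right-hand side of \eqref{key} is nonnegative, which proves the claim.

It follows that $\{B\ge\eta\}$ is forward invariant under the original law. On this set $D\ge\eta$, so the two laws agree there, and by uniqueness they produce the same solutions. The modified law is $L$-Lipschitz by \eqref{Lzeta}, because $1/\delta$ is now bounded and Lipschitz. Finally, $b\ge2\rho$ implies $B\ge3\rho^2\ge\eta$.
\end{IEEEproof}

\begin{remark}
Part (a) applies with $d_1=0$ in the setting of \cite{Liu}. Subject to Assumption \ref{ass.force}, it also applies when only gravity is compensated, provided that $w=0$, friction is viscous and $C$ is bounded on $X$. For $X=X_{\mathcal O}$, its invariant set contains $(q,0)$ for every $q\notin\mathcal O$, so no free position is lost. With $c_2=1/(2a^*)$ and small $c_1$ and $\varepsilon$, it contains any given compact subset of \eqref{G}.
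\end{remark}

We now turn to the evaluation of the controller. Let $\mathcal O$ be a union of $m$ closed balls. By \eqref{bO}, $b=\min_{0\le i\le m}b_i$, where
\begin{align*}
b_0=(Z-|z|)_+,\qquad b_i=\tfrac1{\sqrt2}\big(\dist(q_{oi},[y-z,y])-d_{si}\big)_+.
\end{align*}
By \eqref{convexform}, $\pi(x)$ is obtained from the program
\begin{align}
\min_{x',\,\lambda}\ \lambda+|x'-2x|^2\quad\text{s.t.}\quad|x'|^2-b_i(x')^2\le\lambda,\quad i=0,\ldots,m.\label{program}
\end{align}
This program has $2n+1$ variables and is always strictly feasible. It is convex by the argument for Proposition \ref{prop.margin}(a). The next proposition shows that only obstacles near the braking segment have to be included.

\begin{proposition}\label{prop.local}
Let $X=X_{\mathcal O}$ and $(q,v)\in S$. Let $\mathcal O'$ be a closed subset of $\mathcal O$ that contains all points of $\mathcal O$ within distance $9\rho$ of $[q,y]$. Then each of the above laws takes the same value at $(q,v)$ for $\mathcal O'$ as for $\mathcal O$.
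\end{proposition}

\begin{IEEEproof}
Let $b'\ge b$ be the margin for $\mathcal O'$. If $b(x)\ge2\rho$, both values equal $\tau_c$. Otherwise, write $b=\min\{b',b''\}$ with $b''=\dist([y-z,y],\mathcal O\setminus\mathcal O')/\sqrt2$, where we may assume $\mathcal O'\ne\mathcal O$. The function $b''$ is $1$-Lipschitz, and $b''(x)>6\rho>3b(x)$. On the ball $|x'-x|\le b(x)$ we thus have $b''(x')>2b(x)\ge b(x')$, so $b'=b$ there. By \eqref{LL}, the maximizers in \eqref{D} for $b$ and for $b'$ both lie in this ball. Hence they coincide, and so do the values of $D(x)$ and $\nabla D(x)$.
\end{IEEEproof}

\section{Optimality of the Design}\label{sec.sharp}

The lower bounds in this section use only \emph{constant plants}, that is, systems \eqref{plant} with a constant symmetric $M$ and a constant $\Delta$ satisfying \eqref{bounds}. They are admissible EL systems with $C=0$, $N=\hat N$ and $w=\Delta$. Assumption \ref{ass.force} is not imposed unless it is mentioned.

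\subsection{Reduction to a Point Mass}

We use the following invariance criterion \cite[Chapter 4]{Clarke}. A vector $\nu$ is a proximal normal to a closed set $\Omega$ at $x\in\Omega$ if $x$ is a nearest point of $\Omega$ to $x+s\nu$ for some $s>0$. The set $\Omega$ is forward invariant for a locally Lipschitz vector field $F$ if and only if
\begin{align}
\nu^TF(x)\le0\quad\text{for all }x\in\Omega\text{ and all proximal normals }\nu\text{ at }x.\label{normal}
\end{align}
In particular, invariance for two such fields implies invariance for their average.

\begin{lemma}\label{lem.avg}
Let $n\ge2$, let $e$ be a unit vector, and let $r$ attain the minimum in \eqref{astar}. There are two constant plants $(M_\pm,\Delta_\pm)$ such that, for all $\tau\in\mathbb R^n$,
\begin{align}
\frac12\sum_\pm e^TM_\pm^{-1}(\tau+\Delta_\pm)=\psi(r)\,e^T\tau-\bar dr.\label{avg}
\end{align}
If $|\tau|\le\bar u$, the right-hand side is at most $a^*$ and at most $(a^*/\bar u)\,e^T\tau$.
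\end{lemma}

\begin{IEEEproof}
Let $M_+=\mu_2I+(\mu_1-\mu_2)gg^T$ with $|g|=1$. As $g$ turns from a direction orthogonal to $e$ to $e$ itself, $|M_+^{-1}e|$ moves continuously from $1/\mu_2$ to $1/\mu_1$. Choose $g$ such that $|M_+^{-1}e|=r$. Then \eqref{kant} holds with equality. Put $Q=2ee^T-I$, $M_-=QM_+Q$ and $\Delta_\pm=-\bar dM_\pm^{-1}e/r$. Since $M_-^{-1}e=QM_+^{-1}e$, the average of the vectors $M_\pm^{-1}e$ is $\psi(r)e$, and $e^TM_\pm^{-1}\Delta_\pm=-\bar dr$. This proves \eqref{avg}. Both upper bounds follow from $e^T\tau\le\bar u$ and $a^*=\bar u\psi(r)-\bar dr$.
\end{IEEEproof}

The next theorem shows that straight-line braking can be replaced by any Lipschitz policy for a point mass with acceleration bound $a^*$, and that $a^*$ is the right bound for this purpose.

\begin{theorem}\label{thm.mass}
The following statements hold.
\begin{enumerate}
\item[(a)] Let Assumption \ref{ass.force} hold. Let an open set $G\subset X$ be forward invariant for $\ddot q=\kappa(q,\dot q)$, where $\kappa$ is globally Lipschitz and $|\kappa|\le a^*$. For each $\rho>0$, there is a static law, locally Lipschitz on $G$ and satisfying \eqref{ubar}, that keeps $G$ forward invariant for all admissible plants and primary commands. It equals $\tau_c$ at all states at distance at least $2\rho$ from the complement of $G$.
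\item[(b)] Let $n\ge2$. Suppose that a locally Lipschitz feedback $\tau:\mathbb R^{2n}\to\mathbb R^n$ satisfying \eqref{ubar} keeps a closed set $\Omega$ forward invariant for all constant plants. Then $\Omega$ is forward invariant for $\ddot q=(a^*/\bar u)\,\tau(q,\dot q)$.
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
{\bfseries (a) Sufficiency.} In this proof, let $x=(q,v)$ and $b(x)=\dist(x,\mathbb R^{2n}\setminus G)$. As in Proposition \ref{prop.margin}(a), Lemma \ref{lem.LL} applies. Let $\phi_t$ be the flow of $F=(v,\kappa)$, and let $K$ be a Lipschitz constant of $F$. For $o\notin G$ and $t\ge0$, we have $\phi_{-t}(o)\notin G$, and so
\begin{align*}
|\phi_t(x)-o|\ge e^{-Kt}|x-\phi_{-t}(o)|\ge e^{-Kt}b(x).
\end{align*}
Hence $b\circ\phi_t\ge e^{-Kt}b$. Testing \eqref{D} at $\phi_t(\pi)$, where $\pi=\pi(x)$, gives
\begin{align*}
D(\phi_t(x))\ge e^{-2Kt}b(\pi)^2-2e^{2Kt}|\pi-x|^2,
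\end{align*}
with equality at $t=0$. Differentiating and using \eqref{LL}, we obtain
\begin{align*}
\nabla D^TF\ge-2K(D+4|\pi-x|^2)\ge-6KD.
\end{align*}
Now apply \eqref{law} with $B=D$, $\zeta=\nabla_vD$ and $\delta=D$. For $0<D\le\rho^2$, Proposition \ref{prop.force} and $|\kappa|\le a^*$ yield
\begin{align*}
\dot D=\nabla D^TF+\zeta^T(\dot v-\kappa)\ge-(6K+\ell)D.
\end{align*}
The remaining steps are those of Theorem \ref{thm.main}.

{\bfseries (b) Necessity.} Let $(\nu_q,\nu_v)$ be a proximal normal to $\Omega$ at $(q,v)$, and choose a unit vector $e$ with $\nu_v=-|\nu_v|e$. Averaging \eqref{normal} over the two plants of Lemma \ref{lem.avg} gives
\begin{align*}
0\ge\nu_q^Tv-|\nu_v|\big(\psi(r)e^T\tau-\bar dr\big)\ge\nu_q^Tv+(a^*/\bar u)\,\nu_v^T\tau.
\end{align*}
This is \eqref{normal} for the point mass.
\end{IEEEproof}

\subsection{Sharpness of the Clearance and of the Force Threshold}

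One might expect to need less than the braking distance in front of a small obstacle, because the system could steer around it. Continuous dependence on the initial state rules this out, even if the obstacle is a single point. Other topological obstructions to safety are studied in \cite{Kvalheim,deSa}. For $R>0$ and $0<V<\bar v$, let
\begin{align}
A(R,V)=\{(q,v):\dist(q,\mathcal O)\ge R,\ |v|\le V\}.
\end{align}

\begin{theorem}\label{thm.sharp}
Let $\mathcal O$ be nonempty and compact, and let $X=X_{\mathcal O}$.
\begin{enumerate}
\item[(a)] Suppose that for each constant plant there is a controller satisfying \eqref{ubar}, possibly dynamic and time-varying, under which the positions starting from $A(R,V)$ exist for all $t\ge0$, are jointly continuous in time and initial state, and avoid $\mathcal O$. Then $V^2\le2R(\bar u-\bar d)/\mu_2$.
\item[(b)] Let $n\ge2$. Suppose that a locally Lipschitz feedback $\tau:\mathbb R^{2n}\to\mathbb R^n$ satisfying \eqref{ubar} keeps a closed set $\Omega$ with $A(R,V)\subset\Omega\subset X$ forward invariant for all admissible plants. Then $V^2\le2a^*R$. In particular, Assumption \ref{ass.force} holds.
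\item[(c)] Conversely, if $V^2<2a^*R$ and $\mathcal O$ is semialgebraic, then a feedback and a set as in (b) exist, and the feedback can be chosen globally Lipschitz.
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
Fix a unit vector $e$, let $o$ maximize $e^Tq$ over $\mathcal O$, and let $H=\{p:e^Tp=e^To+R\}$. Then $(p,-Ve)\in A(R,V)$ for all $p\in H$. Consider motions $q(t;p)$ starting from these states that are continuous in $(t,p)$, have uniformly bounded accelerations, and satisfy $e^T\ddot q\le a'$ for a constant $a'$. We first show that one of them passes through $o$ if $V^2>2a'R$.

We may increase $a'$ so that it is positive while this inequality is preserved. On $[0,V/a']$, the function $e^Tq(\cdot;p)$ is strictly decreasing and drops by at least $V^2/(2a')>R$. It therefore takes the value $e^To$ at exactly one time $t(p)$ in this interval. By uniqueness and compactness of the interval, $t(p)$ is continuous. The displacement $g(p)=q(t(p);p)-p$ is continuous and bounded, and $e^Tg(p)=-R$. Thus $p\mapsto o-g(p)$ maps $H$ continuously into a closed ball of $H$. By Brouwer's theorem it has a fixed point $p$, and then $q(t(p);p)=o$.

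{\bfseries (a) General Controllers.} Take $M=\mu_2I$ and $\Delta=-\bar de$. Then $e^T\ddot q\le(\bar u-\bar d)/\mu_2$, and the preceding argument applies.

{\bfseries (b) Common Invariant Sets.} The set $\Omega$ is forward invariant for the average of the two closed-loop vector fields given by Lemma \ref{lem.avg}. This field is locally Lipschitz and has bounded acceleration, so its solutions exist for all times and depend continuously on the initial state. They satisfy $e^T\ddot q\le a^*$, and those starting in $\Omega$ avoid $\mathcal O$. Hence $V^2\le2a^*R$, which forces $a^*>0$.

{\bfseries (c) Attainment.} The hypothesis gives $a^*>0$. Take $c_2=1/(2a^*)$, and take $c_1>0$ so small that $c_1V+c_2V^2<R$. Then $a<a^*$, and by \eqref{bO} the margin has a positive lower bound $2\rho$ on $A(R,V)$. Apply Theorem \ref{thm.lip}(b) with $\varepsilon=\min\{1,\rho/Z\}$, $\tau_c=0$ and $\Omega=\{B\ge\eta_0\}$. The law is extended to $|v|>\bar v$ by replacing $v$ with $\bar v\sat(v/\bar v)$.
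\end{IEEEproof}

Under the condition in \eqref{simple}, the bound in (a) equals $2a^*R$. In this case, which includes the setting of \cite{Liu}, Corollary \ref{cor.brake} needs no more clearance than the best controller in (a), even though the latter may know the plant.

\subsection{Necessity of an Unbounded Gain}

Finally, local Lipschitz continuity in Corollary \ref{cor.brake} cannot be strengthened to a uniform Lipschitz bound when the disturbance is persistent.

\begin{proposition}\label{prop.cusp}
Let $n=2$ and $\bar d>0$, and let $\mathcal O$ be the union of the closed unit discs centered at $(0,\pm1)$. No globally Lipschitz feedback $\tau(q,v)$ avoids $\mathcal O$ for all constant plants and all initial states $(q,0)$ with $q\notin\mathcal O$.
\end{proposition}

\begin{IEEEproof}
A Lipschitz map on a subset of $\mathbb R^4$ has a Lipschitz extension, so we may assume that $\tau$ is defined everywhere. Take $M=\mu_2I$ and $\Delta=(0,\pm\bar d)$, with the sign chosen such that $\ddot q_2\ne0$ at the state $(q,v)=0$. By symmetry, we may assume that $\ddot q_2\ge k>0$ and $|\ddot q|\le K$ in a neighborhood of this state. Start at rest from $(s^2,0)\notin\mathcal O$. For small $s>0$, the solution remains in the neighborhood up to time $s$, and
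\begin{align*}
q_2(s)\ge ks^2/2,\qquad|q(s)|\le(1+K/2)s^2.
\end{align*}
Hence $|q(s)|^2<2q_2(s)$ for small $s$, which means that $q(s)$ lies in the upper disc.
\end{IEEEproof}

\section{Conclusions}\label{sec.conclusion}

For fully actuated EL systems with known uncertainty bounds and a force limit above an explicit threshold, safety under a speed limit can be achieved without any condition on the arrangement of the stationary obstacles. One regularized braking margin takes the place of the reshaped feasible set, and it leads to a bounded, locally Lipschitz controller that protects the entire braking set. The threshold and the required clearance are optimal in the sense of Theorem \ref{thm.sharp}.

The optimality concerns the relation between clearance and speed. The braking set need not be the largest invariant set for a particular obstacle, and Theorem \ref{thm.mass} allows other maneuvers to be used. Inside the intervention layer, the correction is not claimed to be of minimum norm, and progress toward a goal is left to the primary controller. The results are theoretical, and no simulation or experiment is reported. Sampling, measurement noise and moving obstacles remain to be studied.

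\end{document}
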